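\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{D_{\text{TV}}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf How Much Can Rank Weights Gain?\\ Sharp Minimax Risks for Win Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ algorithms are ranked on $n$ independent datasets, and that we wish to estimate the probability that each of them wins the next one. Painsky proposed a weighted average of rank counts and bounded its worst-case $\ell_1$ risk by roughly $\sqrt{m/n}$. The optimal weights and their risk were left open. We show that for all $n\ge m\ge2$ the optimal risk is
$$\frac{2(m-1)}{m+\sqrt{2\pi n(m-1)}}$$
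up to a relative error of at most $m/(2n)$, and we give closed-form weights which attain it to this accuracy. As $n/m$ grows, these weights gain about $m/(\pi n)$ over counting wins. We also determine how much of this gain survives when only the top $K$ ranks are weighted. Finally, we show that the largest gain of any estimator is about $m/(\sqrt{2\pi}\,n)$ and construct an estimator which achieves it. This identifies the second-order term of the minimax $\ell_1$ risk of estimating a discrete distribution, uniformly in the alphabet size.
\end{abstract}

\section{Introduction}

A comparative study runs several algorithms on a benchmark and ranks them on every dataset. A practitioner who reads the study usually wants to know how likely each algorithm is to come first on a new task. The obvious answer is the fraction of datasets it has won, which is the maximum likelihood estimator (MLE). Benchmarks are small, however, and this fraction is noisy. Should an algorithm get credit for finishing second? How much? And how far down the ranking should the credit go?

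Painsky \cite{painsky} formalized these questions. He assigns a weight to every rank and asks for the weights that minimize the worst-case expected total variation (TV) error. His two theorems bound this error from above, for weights on the top two and on the top $K$ ranks. As he points out, they do not establish optimality, and they compare with an upper bound for the MLE rather than with its true risk.

In this work we give upper and lower bounds that agree in both the leading term and the next one, as the number of datasets per algorithm grows. The second term is the one that matters, since the leading term turns out to be the same as for the MLE. Theorem \ref{T1} provides closed-form weights whose guarantee improves on both theorems of \cite{painsky} for every $m$ and $n$, together with a finite-sample lower bound. Theorem \ref{T2} treats every $K$. It shows that nearly all the ranks must be weighted to obtain any second-order gain. Theorem \ref{T3} removes the restriction to fixed weights and finds the second-order minimax risk among all estimators.

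All our results concern the worst case. They do not rule out larger gains from the lower ranks on a particular benchmark, such as those reported in \cite{painsky}.

\section{Related Work}

Average ranks and rank tests are the standard tools for comparing algorithms \cite{demsar}, and the fraction of wins is used in \cite{delgado}. The weighted estimator and its minimax problem are due to Painsky \cite{painsky}. For weights $w$ and $1-w$ on the top two ranks, his Theorem 1 bounds the worst-case risk by
\begin{equation}\label{old}
\sqrt m\,\sqrt{2(1-w)^2+\frac{w^2+(1-w)^2}{n}},\qquad\text{whose minimum is}\quad\sqrt{\frac mn\cdot\frac{2n+1}{2n+2}}.
\end{equation}
His Theorem 2 covers $K$ non-increasing weights with $w_1$ close to one, and expresses the bound as a concave maximization. He also observes that an algorithm which always finishes second is a hard case. The lower bound in our Theorem \ref{T2} builds on this example.

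The win counts are multinomial, so the literature on distribution estimation applies. The worst-case $\ell_1$ risk of the MLE is at most
\begin{equation}\label{mle}
\min\left\{\sqrt{\frac{m-1}{n}},\ \ \sqrt{\frac{2(m-1)}{\pi n}}+\frac{2m^{1/2}(m-1)^{1/4}}{n^{3/4}}\right\}.
\end{equation}
Both bounds are stated by Han, Jiao and Weissman \cite[(7) and (8)]{han}, and the second is due to Kamath, Orlitsky, Pichapati and Suresh \cite{kamath}. For fixed $m$, the latter authors show that the minimax risk is $\sqrt{2(m-1)/(\pi n)}+O(n^{-3/4})$. This is the sharpest expansion we know of, and it is the one quoted in recent work \cite{ueno}. Its error term is too large to separate the estimators studied here. Under squared error, an add-constant estimator is exactly minimax \cite{trybula}. We shall see that under TV, add-constant estimators are not minimax even to second order.

We borrow several ideas. Dirichlet priors are used for lower bounds in \cite{kamath}, and second-order minimaxity was studied by Levit \cite{levit}. The estimator of Section \ref{dep} is a smooth version of the limited translation rules of Efron and Morris \cite{efron}. The mean absolute deviation of the binomial has a long history, beginning with de Moivre's identity \cite{diaconis}. See \cite{berend} for finite-sample bounds and \cite{elez1,elez2} for Stirling-type bounds and asymptotic expansions. Our main tool, Proposition \ref{P1}, is a bound which holds about every center and for all parameters. It rests on a binomial counterpart of the classical Gaussian inequality $(\Phi')^2\le\frac2\pi\Phi(1-\Phi)$.

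\section{Definitions and Problem Statement}

We adopt the model of \cite{painsky}. There are $m\ge2$ algorithms. Their rankings on $n\ge1$ datasets are independent draws from an unknown distribution $P$ on the $m!$ orderings. Let $p_j$ be the probability that algorithm $j$ is ranked first. Let $r^{(k)}_j$ be the number of datasets on which it has rank $k$, and write $N_j=r_j^{(1)}$. The loss is $\TV(p,\hat p)=\sum_j|p_j-\hat p_j|$.

Let $\mathcal W_K$ be the set of probability vectors $w\in\mathbb R^m$ with $w_k=0$ for $k>K$. The weighted estimator and its minimax risk are
$$\hat p^w=\frac1n\sum_{k=1}^m w_kr^{(k)},\qquad R_K=\min_{w\in\mathcal W_K}\max_P\ \E\TV(p,\hat p^w).$$
Thus $R_1$ is the worst-case risk of the MLE, (\ref{old}) is a bound on $R_2$, and $R_m$ is the value of the minimax problem posed in \cite{painsky}. Let $R_*$ be the minimax risk over all estimators based on the complete rankings, so that $R_*\le R_m\le\dots\le R_1$. Throughout,
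$$c=\sqrt{\frac2\pi},\qquad \tau=\sqrt{\frac mn},\qquad \rho=\sqrt{\frac{2(m-1)}{\pi n}},$$
and $Z$ is a standard normal variable. The letter $C$ denotes an absolute constant, which may change from line to line.

\section{The Data Independent Scheme}

For $a\ge0$ define the weights $w(a)$ by
\begin{equation}\label{weights}
w_1=\frac{n+a}{n+ma},\qquad w_2=\dots=w_m=\frac{a}{n+ma}.
\end{equation}
They give the add-constant estimator $\hat p_j^{w(a)}=(N_j+a)/(n+ma)$. It can be computed even when a study reports only its winners.

\begin{theorem}\label{T1}
Let $(\alpha,\gamma)$ be either $(1,0)$ or $(\frac2\pi,\frac1{2\pi})$, and set
$$B=\sqrt{\alpha\frac{m-1}{n}+\gamma\frac{m^2}{n^2}},\qquad a=\frac{\alpha}{2B}.$$
\begin{enumerate}
\item[(i)] For all $m\ge2$ and $n\ge1$,
\begin{equation}\label{ub}
\max_P\ \E\TV\big(p,\hat p^{w(a)}\big)\le\frac{B^2}{B+\alpha m/(2n)}.
\end{equation}
\item[(ii)] For all $n\ge m$,
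\begin{equation}\label{two}
\Big(1-\frac{m}{3n}\Big)V\le R_m\le\Big(1+\frac{m}{2n}\Big)V,\qquad V=\frac{2(m-1)}{m+\sqrt{2\pi n(m-1)}}.
\end{equation}
The weights $w(a)$ with the second choice of $(\alpha,\gamma)$ satisfy the upper bound.
\item[(iii)] For all $n\le m$, we have $\big|R_m-2+4\sqrt{n/m}\,\big|\le 8n/m$. The weights $w(a)$ with the first choice satisfy the upper bound.
\end{enumerate}
\end{theorem}

To compare with earlier results, take $(\alpha,\gamma)=(1,0)$. Then (\ref{ub}) becomes
\begin{equation}\label{U}
U=\frac{2(m-1)}{m+2\sqrt{n(m-1)}}\le\frac{\sqrt{m-1}}{\sqrt n+1},
\end{equation}
which is strictly below (\ref{old}) and $\sqrt{(m-1)/n}$ for all $m$ and $n$. Both theorems of \cite{painsky} are obtained by bounding
$$S(w)=\max_P\sum_j\big(\E(p_j-\hat p^w_j)^2\big)^{1/2}$$
from above. We show in Section \ref{proof1} that $\min_{w\in\mathcal W_m}S(w)=U$. Hence (\ref{U}) is at least as good as those theorems for every $K$ and $w$, and no argument that passes through $S(w)$ can do better. The second choice of $(\alpha,\gamma)$ goes beyond this barrier and reaches the true constants. Indeed, (\ref{two}) gives
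\begin{equation}\label{Rm}
R_m=\rho-\frac{m}{\pi n}+O(\tau^3),\qquad\text{whereas}\qquad R_1=\rho+O(\tau^3),
\end{equation}
with absolute implied constants for $n\ge m$. The expansion of $R_1$ is also proved in Section \ref{proof1}. So weighting does improve on the actual worst-case risk of the MLE once $n/m$ is large enough.

The weights (\ref{weights}) use every rank. Our next result measures the price of stopping at rank $K$. For $0\le\beta\le c/2$ and $x,\lambda\ge0$ define
\begin{gather*}
\Theta_\beta(x)=\E\big|\sqrt x\,Z-\beta x\big|-\frac c2(1+x),\qquad A(\beta)=\sup_{x\ge0}\Theta_\beta(x),\\
\Lambda(\lambda)=\sup_{0\le\beta\le c/2}\{c\beta-\lambda A(\beta)\}.
\end{gather*}

\begin{theorem}\label{T2}
As $n/m\to\infty$, uniformly in $m\ge2$ and $1\le K\le m$,
$$R_K=\rho-\frac mn\left[\Lambda\Big(\frac{m-K}{m}\sqrt{\frac nm}\,\Big)+o(1)\right].$$
The function $\Lambda$ is continuous and non-increasing. It satisfies $\Lambda(0)=1/\pi$, $0<\Lambda(\lambda)<1/\pi$ for $\lambda>0$, and $\Lambda(\lambda)\to0$ as $\lambda\to\infty$.
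\end{theorem}

The transition therefore occurs when the fraction of ignored ranks is of order $\sqrt{m/n}$. A much smaller fraction costs nothing at second order, and a much larger one cancels the whole gain. In particular, if $m\ge4$, no weights on the top two or three ranks improve on the MLE by more than $o(m/n)$. For fixed $m$, the gain disappears even if only the last rank is ignored.

\section{The Data Dependent Scheme}\label{dep}

Fixed weights shrink the MLE towards the uniform vector by a fixed proportion. This proportion is limited by the bias it causes when $p$ is far from uniform. We can shrink more strongly if we cap the displacement of each coordinate. Let
$$\epsilon=\frac{m}{m+2\sqrt{n(m-1)}},\qquad \delta=\Big(\frac mn\Big)^{1/8},\qquad \phi(y)=\frac{y}{\sqrt{1+y^2/\delta^2}},\qquad \hat y_j=\frac{mN_j}{n}-1,$$
and define
\begin{equation}\label{tilde}
\tilde p_j=\frac{N_j}{n}-\frac\epsilon m\Big(\phi(\hat y_j)-\frac1m\sum_{i=1}^m\phi(\hat y_i)\Big).
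\end{equation}
This is a probability vector. Its entries clearly sum to one. Since $\phi$ is increasing and $1$-Lipschitz, the bracket is at most $\phi(\hat y_j)-\phi(-1)\le mN_j/n$, so they are non-negative.

\begin{theorem}\label{T3}
For all $n\ge m\ge2$,
$$\rho-\frac{m}{\sqrt{2\pi}\,n}-C\Big(\frac mn\Big)^{3/2}\le R_*\le\max_P\ \E\TV(p,\tilde p)\le\rho-\frac{m}{\sqrt{2\pi}\,n}+C\Big(\frac mn\Big)^{5/4}.$$
The same bounds hold for the minimax $\ell_1$ risk of estimating a distribution on $m$ symbols from $n$ samples.
\end{theorem}

For fixed $m$, this replaces the $O(n^{-3/4})$ remainder of \cite{kamath} by the exact next term. Since $1/\sqrt{2\pi}\approx0.399$ exceeds $1/\pi\approx0.318$, the estimator (\ref{tilde}) has smaller worst-case risk than every fixed weighting once $n/m$ exceeds an absolute constant.

\section{Numerical Illustration}

Table \ref{tab} evaluates the closed-form bounds. The last two rows have the dimensions of two real studies analyzed in \cite{painsky}. In all four cases our guarantee is at least $30\%$ smaller than (\ref{old}), and the last column limits what any other weights could achieve.

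\begin{table}[h]
\centering
\caption{Bounds on the worst-case risk. Bound (\ref{ub}) uses $(\alpha,\gamma)=(\frac2\pi,\frac1{2\pi})$.}\label{tab}
\medskip
\begin{tabular}{rrcccc}
\toprule
$m$&$n$&Painsky (\ref{old})&MLE (\ref{mle})&Upper bound (\ref{ub})&Lower bound (\ref{two})\\
\midrule
5&20&0.494&0.447&0.305&0.267\\
5&100&0.223&0.200&0.146&0.143\\
20&111&0.424&0.414&0.289&0.264\\
51&121&0.648&0.643&0.432&0.349\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs}

We write $\av{\cdot}$ for an average over $j=1,\dots,m$, and put
$$y_j=mp_j-1,\qquad \sigma_0^2=\frac{n(m-1)}{m^2},\qquad \kappa=\frac{m}{2(m-1)}\in\Big(\frac12,1\Big],\qquad \ell(y)=1+(1-\kappa)y.$$
Then $\av y=0$, $\av{\ell(y)}=1$, $\rho=cm\sigma_0/n$ and $\tau\le1/\sigma_0\le\sqrt2\,\tau$. For $-1\le y\le m-1$ we have $\frac12\le\ell(y)\le1+|y|$, and the variance of $\text{Bin}(n,(1+y)/m)$ is
\begin{equation}\label{var}
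\sigma(y)^2=\sigma_0^2(1+y)\Big(1-\frac{y}{m-1}\Big)=\sigma_0^2\big(\ell(y)^2-\kappa^2y^2\big).
\end{equation}
We use Stirling's formula in the form $\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x+r}$, with $0<r<1/(12x)$.

\subsection{A proof for Theorem \ref{T1}}\label{proof1}

In the next two propositions, $Y\sim\text{Bin}(n,q)$, $v=q(1-q)$, $\sigma^2=nv$, $\bar\sigma^2=\sigma^2+\frac14$ and $f(s)=\E|Y-nq-s|$.

\begin{proposition}\label{P1}
For all $n\ge1$, $q\in[0,1]$ and $s\in\mathbb R$,
$$f(s)^2\le s^2+\frac2\pi\Big(\sigma^2+\frac14\Big).$$
\end{proposition}

\begin{proof}
We may assume $0<q<1$. Fix $0\le k\le n-1$, and regard $G=\Prob(Y>k)$ as a function of $\theta=\log\frac q{1-q}$. Differentiating and using de Moivre's identity,
$$h_k:=\frac{dG}{d\theta}=\E\big[(Y-nq)\mathbb I(Y>k)\big]=n\binom{n-1}{k}q^{k+1}(1-q)^{n-k}=n\binom{n-1}{k}\frac{e^{(k+1)\theta}}{(1+e^\theta)^{n+1}}.$$
Hence $G=\int_0^\infty h_k(\theta-t)\,dt$ and $1-G=\int_0^\infty h_k(\theta+t)\,dt$. Moreover,
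$$h_k(\theta-t)h_k(\theta+t)=h_k(\theta)^2\big(1+4v\sinh^2(t/2)\big)^{-(n+1)},$$
where the last factor does not depend on $k$. By the Cauchy--Schwarz inequality and the substitution $\tan\psi=2\sqrt v\sinh(t/2)$,
$$\frac{\sqrt{G(1-G)}}{h_k}\ge\int_0^\infty\big(1+4v\sinh^2(t/2)\big)^{-\frac{n+1}2}dt=\int_0^{\pi/2}\frac{\cos^n\psi\,d\psi}{\sqrt{v\cos^2\psi+\frac14\sin^2\psi}}.$$
The Wallis integrals $I_n=\int_0^{\pi/2}\cos^n\psi\,d\psi$ satisfy $I_{n+2}/I_n=\frac{n+1}{n+2}$ and $I_n^2\ge I_nI_{n+1}=\frac{\pi}{2(n+1)}$. By Jensen's inequality under the density $\cos^n\psi/I_n$, the last integral is at least $I_n\big(\frac{(n+1)v+1/4}{n+2}\big)^{-1/2}$. Since $v\le\frac14$,
\begin{equation}\label{key}
h_k^2\le c^2\Big(nv+\frac{v+(n+1)/4}{n+2}\Big)G(1-G)\le c^2\bar\sigma^2\,G(1-G).
\end{equation}
Now take $k=\lfloor nq+s\rfloor$. If $k<0$ or $k\ge n$, then $f(s)=|s|$. Otherwise,
$$f(s)=2h_k+s(1-2G)\le c\bar\sigma\cdot2\sqrt{G(1-G)}+s(1-2G)\le\sqrt{c^2\bar\sigma^2+s^2},$$
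because $4G(1-G)+(1-2G)^2=1$.
\end{proof}

\begin{proposition}\label{P2}
The following hold for all $s\in\mathbb R$.
\begin{enumerate}
\item[(a)] If $k=\lfloor n\min(q,1-q)\rfloor\ge1$, then $f(0)\ge c\sigma e^{-1/(6k)}$.
\item[(b)] If $\sigma\ge1$, then $c\sigma-C/\sigma\le f(s)\le c\bar\sigma\big(1+(|s|+2)^2/(2\sigma^2)\big)$.
\item[(c)] $\big|f(s)-\E|\sigma Z-s|\big|\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By symmetry assume $q\le\frac12$, so that $f(0)=2h_k$. As a function of $q$, the ratio $h_k/\sigma$ is proportional to $q^{k+1/2}(1-q)^{n-k-1/2}$, which is log-concave. It is therefore at least its value at $l/n$ for some $l\in\{\lfloor nq\rfloor,\lceil nq\rceil\}$. When the success probability is $l/n$ we have $h_k=\sigma^2\Prob(Y=l)$, and Stirling's formula gives
$$\frac{2h_k}{\sigma}\ge c\exp\Big(-\frac1{12l}-\frac1{12(n-l)}\Big).$$
Both $l$ and $n-l$ are at least $k$.

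(b) Let $M=\max_k\Prob(Y=k)$. With $n+1$ trials in place of $n$, the quantity $h_k$ equals $(n+1)v\,\Prob(Y=k)$. So (\ref{key}) gives
$$M\le\frac{c\sqrt{(n+1)v+1/4}}{2(n+1)v}\le\frac{c\bar\sigma}{2\sigma^2}.$$
The function $t\mapsto\E|Y-t|$ is minimized at a median $t_0$ of $Y$, and a binomial has a median in $\{\lfloor nq\rfloor,\lceil nq\rceil\}$ \cite{kaas}. The absolute slope of this function at $t$ is at most twice the mass of the closed interval between $t_0$ and $t$, hence at most $2M(|t-t_0|+1)$. Integrating,
$$f(s)\le\min f+M(|s|+2)^2.$$
The upper bound follows from $\min f\le f(0)\le c\bar\sigma$. For the lower bound, use $\min f\ge f(0)-4M$ and part (a), where $k\ge\sigma^2/2$.

(c) By Goldstein's mean central limit theorem \cite{goldstein}, the Wasserstein distance between $Z$ and the standardized sum of $n$ independent copies of a centered variable $\zeta$ is at most $\E|\zeta|^3/(\sqrt n(\E\zeta^2)^{3/2})$. For a centered Bernoulli variable $\E|\zeta|^3\le\E\zeta^2$, so the distance is at most $1/\sigma$. Apply this to the $\sigma$-Lipschitz function $x\mapsto|\sigma x-s|$. The case $\sigma=0$ is trivial.
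\end{proof}

\paragraph{Upper bounds.}
For both choices of $(\alpha,\gamma)$ we have $f(s)^2\le s^2+\alpha\sigma^2+\gamma$, by Jensen's inequality and by Proposition \ref{P1} respectively. Since $(n+ma)(\hat p_j^{w(a)}-p_j)=N_j-np_j-ay_j$,
\begin{equation}\label{sum}
(n+ma)\,\E\TV\big(p,\hat p^{w(a)}\big)\le\sum_j\sqrt{a^2y_j^2+\alpha\sigma(y_j)^2+\gamma}.
\end{equation}
By (\ref{var}), $\sigma(y)^2=\frac n{m^2}\big(m-1+(m-2)y-y^2\big)$. Using $2aB=\alpha$, we obtain the identity
$$\Big(\frac{nB+a(m-2)y}{m}\Big)^2-\big(a^2y^2+\alpha\sigma(y)^2+\gamma\big)=\frac{\alpha n-4(m-1)a^2}{m^2}\,y^2.$$
The inequality $nB^2\ge\alpha(m-1)$ shows that the right side is non-negative, and also that $nB+a(m-2)y\ge0$ for $y\ge-1$. Hence the $j$th term in (\ref{sum}) is at most $(nB+a(m-2)y_j)/m$. These bounds sum to $nB$, and $nB/(n+ma)$ is the right side of (\ref{ub}). This proves (i).

With the second choice, $\rho^2\le B^2\le\rho^2(1+\frac m{2n})$. Since
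$$V=\frac{\rho^2}{\rho+m/(\pi n)}=\frac{\rho}{1+\kappa\rho},$$
the upper bound in (ii) follows. With the first choice,
$$U\le\frac{2}{1+2\sqrt{n/m}}\le2-4\sqrt{n/m}+8n/m,$$
which is the upper bound in (iii).

\paragraph{Lower bounds.}
The worst-case risk is convex in $w$. It is also invariant under permutations of $w_2,\dots,w_K$, because the same permutation can be applied to the ranks in $P$ without changing $p$. Averaging over these permutations shows that
\begin{equation}\label{sym}
\text{the minimum defining $R_K$ is attained with } w_2=\dots=w_K.
\end{equation}
For $K=m$, such weights give $\hat p_j^w=(1-\epsilon)N_j/n+\epsilon/m$ with $\epsilon=mw_2\ge0$. If one algorithm always wins, the risk is $\epsilon/\kappa$. If $p$ is uniform, the risk is $|1-\epsilon|L$, where $L$ is the risk of the MLE at the uniform $p$. Therefore
\begin{equation}\label{twopoint}
R_m\ge\min_{\epsilon\ge0}\max\{\epsilon/\kappa,\ |1-\epsilon|L\}=\frac{L}{1+\kappa L}.
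\end{equation}
For $n\ge m$ we have $\lfloor n/m\rfloor\ge n/(2m)$, so Proposition \ref{P2}(a) gives $L\ge(1-\frac m{3n})\rho$. Substituting in (\ref{twopoint}) completes (ii).

For (iii), let $p$ be uniform on $s=\lceil\sqrt{nm}\,\rceil\le m$ algorithms, and write $\TV(p,\hat p^w)=2-2\sum_j\min(p_j,\hat p_j^w)$. At most $n$ algorithms have a win, and each contributes at most $1/s$ to the sum. At most $s-1$ others have $p_j>0$, and each contributes at most $w_2\le1/(m-1)$. Hence
$$R_m\ge2-\frac{2n}s-\frac{2s}m\ge2-4\sqrt{\frac nm}-\frac2m.$$
This proves Theorem \ref{T1}. \qed

\medskip
Two claims made after the theorem remain. First, $S(w)$ is also convex and permutation invariant, so (\ref{twopoint}) holds for $\min_wS(w)$ with $L=\sqrt{(m-1)/n}$. This gives $\min_w S(w)\ge U$. Equality holds because, for $(\alpha,\gamma)=(1,0)$, the terms in (\ref{sum}) are $n+ma$ times the root mean square errors. Second, Proposition \ref{P1}, the Cauchy--Schwarz inequality and $\av{\sigma(y)^2}\le\sigma_0^2$ give $L\le R_1\le\rho\sqrt{1+1/(4\sigma_0^2)}$. Hence $R_1=\rho+O(\tau^3)$.

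\subsection{A proof for Theorem \ref{T2}}

\paragraph{The function $\Lambda$.}
Each $\Theta_\beta(x)$ is non-decreasing in $\beta$, and so is $A$. The value $A(c/2)$ is finite, because $\E|\sqrt xZ-\beta x|\le\sqrt{x+\beta^2x^2}\le\beta x+1/(2\beta)$. The triangle inequality gives
\begin{equation}\label{tail}
\Theta_\beta(x)\le c\sqrt x-(c/2-\beta)x.
\end{equation}
The even function $z\mapsto\E|Z-z|$ equals $c$ at zero and has second derivative $ce^{-z^2/2}$. Hence $A(\beta)\ge\Theta_\beta(1)\ge\beta^2/3$ for $\beta\le c/2$, and $\Theta_\beta(x)\le c\beta^2x^{3/2}/2$. For $\beta\le c/4$, (\ref{tail}) is negative when $x>16$, so $A(\beta)\le32c\beta^2$. Since $0\le A\le A(c/2)$, the function $\Lambda$ is Lipschitz and non-increasing, with $\Lambda(0)=c^2/2=1/\pi$. The quadratic upper bound on $A$ gives $\Lambda>0$. The quadratic lower bound gives $\Lambda(\lambda)<1/\pi$ and $\Lambda(\lambda)\le3c^2/(4\lambda)$ for $\lambda>0$. We set $\Lambda(\infty)=0$.

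\paragraph{A reduction.}
Let $d=(m-K)/m$. It suffices to consider sequences $(m,n,K)$ with $\tau\to0$ and $d/\tau\to\lambda\in[0,\infty]$, and to show that $(\rho-R_K)/\tau^2\to\Lambda(\lambda)$ along a subsequence. The cases $K=1$ and $K=m$ follow from (\ref{Rm}), so assume $2\le K<m$. If $\lambda<\infty$, then $1/m\le d=O(\tau)$, so $m\to\infty$, $K\to\infty$ and $\rho/\tau\to c$.

By (\ref{sym}) we may take $w_2=\dots=w_K=\epsilon/K$. Let $o_j$ be the probability that algorithm $j$ falls outside the top $K$, and let $\hat o_j$ be the observed frequency of this event. Then $\av o=d$ and $\hat p_j^w=(1-\epsilon)N_j/n+\epsilon(1-\hat o_j)/K$. For $\epsilon<1$ put
$$b=\frac{c\epsilon}{(1-\epsilon)\rho},\qquad z_j=b\Big(1+y_j-\frac{1-o_j}{1-d}\Big).$$
With this notation,
$$\hat p_j^w-p_j=\frac{1-\epsilon}{n}\big(N_j-np_j-\sigma_0z_j\big)-\frac\epsilon K(\hat o_j-o_j).$$
By concavity, $\frac1K\sum_j\E|\hat o_j-o_j|\le\frac mK\sqrt{d(1-d)/n}=\tau\sqrt{d/K}$. Define
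\begin{equation}\label{Q}
Q(y,z)=\frac{\E|Y-\E Y-\sigma_0z|}{c\sigma_0},\qquad Y\sim\text{Bin}\big(n,(1+y)/m\big).
\end{equation}
We have shown that
\begin{equation}\label{red}
\big|\E\TV(p,\hat p^w)-(1-\epsilon)\rho\av{Q(y,z)}\big|\le\epsilon\tau\sqrt d.
\end{equation}
When $b$ is bounded,
\begin{equation}\label{shr}
\epsilon\le b\tau,\qquad(1-\epsilon)\rho=\frac{\rho}{1+b\rho/c}=\rho-cb\Big(1-\frac1m\Big)\tau^2+O(\tau^3).
\end{equation}

\paragraph{Upper bound.}
If $\lambda=\infty$, it is enough that $R_K\le R_1=\rho+O(\tau^3)$. Suppose $\lambda<\infty$. Fix $0\le\beta<c/2$ and choose $\epsilon$ so that $b=\beta$. Error terms below may depend on $\beta$ and on the sequence, but not on $P$. Let $d'=d/(1-d)$. Convexity of $Q$ in $z$ gives
$$Q(y_j,z_j)\le(1-o_j)\,Q\big(y_j,\beta(y_j-d')\big)+o_j\,Q\big(y_j,\beta(1+y_j)\big).$$
For the first term, Proposition \ref{P1} and (\ref{var}) give
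$$Q\big(y,\beta(y-d')\big)^2\le\ell(y)^2-\kappa^2y^2+\frac{\beta^2}{c^2}(y-d')^2+\frac1{4\sigma_0^2}\le\ell(y)^2+O(\tau^2)$$
uniformly in $y$, because $\beta/c<\frac12<\kappa$ and $d'=O(\tau)$. As $\ell\ge\frac12$, this $Q$ is at most $\ell(y)+O(\tau^2)$.

For the second term, write $x=1+y$. Then $\sigma(y)/\sigma_0\le(1+1/m)\sqrt x$ and $\ell(y)\ge(1+x)/2-x/m$. The function $t\mapsto\E|tZ-\beta x|$ is non-decreasing and $1$-Lipschitz for $t\ge0$. So Proposition \ref{P2}(c) gives
$$c\,\big[Q(y,\beta x)-\ell(y)\big]\le\Theta_\beta(x)+\frac{\sqrt x+x}{m}+\frac1{\sigma_0}.$$
By (\ref{tail}) and $m\to\infty$, the right side is at most $A(\beta)+o(1)$ uniformly in $x\ge0$. Averaging over $j$ yields $\av Q\le1+dA(\beta)/c+o(\tau)$. By (\ref{red}) and (\ref{shr}),
$$R_K\le\rho-\tau^2\big(c\beta-\lambda A(\beta)\big)+o(\tau^2).$$
Since $A$ is non-decreasing, the supremum of $c\beta-\lambda A(\beta)$ over $\beta<c/2$ equals $\Lambda(\lambda)$. Hence $\liminf(\rho-R_K)/\tau^2\ge\Lambda(\lambda)$.

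\paragraph{Lower bound.}
Take optimal weights of the form (\ref{sym}). If one algorithm always wins, the risk is $2\epsilon(K-1)/K$. This cannot exceed $R_1=\rho+O(\tau^3)$. So $\epsilon\to0$ and $b\le(1+o(1))\frac{cK}{2(K-1)}$. Pass to a subsequence with $b\to\beta$. If $\lambda<\infty$, then $\beta\le c/2$.

Fix $x\ge0$ and a set $\mathcal J$ of $m-K$ algorithms. Let $p_j=x/m$ on $\mathcal J$ and $p_j=(1-xd)/K$ elsewhere. This is a probability vector if $x=1$, or if $\lambda<\infty$ and $\tau$ is small. Define $P$ by drawing the winner from $p$ and filling ranks $2,\dots,K$ with algorithms outside $\mathcal J$. For $j\in\mathcal J$ we then have $1-o_j=p_j$, so $z_j=bx(1-1/K)$.

Suppose $\lambda<\infty$. For $j\in\mathcal J$, Proposition \ref{P2}(c) gives $cQ(y_j,z_j)\to\E|\sqrt xZ-\beta x|$. For $j\notin\mathcal J$ we have $y_j=d(1-x)/(1-d)$, and Proposition \ref{P2}(b) gives
$$Q(y_j,z_j)\ge\frac{\sigma(y_j)}{\sigma_0}-O(\tau^2)=1+\frac{d(1-x)}2+O(\tau^2).$$
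Hence $\av Q\ge1+d\,\Theta_\beta(x)/c+o(\tau)$. By (\ref{red}) and (\ref{shr}), $\limsup(\rho-R_K)/\tau^2\le c\beta-\lambda\Theta_\beta(x)$. Optimizing over $x$ bounds this limit by $c\beta-\lambda A(\beta)\le\Lambda(\lambda)$.

Suppose $\lambda=\infty$, and take $x=1$. Then every $y_j$ is zero, and $Q(0,z_j)\ge1-O(\tau^2)$ by Proposition \ref{P2}(b). If $\beta=0$, then $\epsilon=o(\tau)$ and (\ref{red}) gives $R_K\ge\rho-o(\tau^2)$. If $\beta>0$, then $z_j\ge b/2$ on $\mathcal J$. By Proposition \ref{P2}(c), there is a fixed $\eta>0$ such that eventually $Q(0,z_j)\ge1+2\eta$ on $\mathcal J$. So $R_K\ge\rho(1+\eta d)-O(\tau^2)$, which eventually exceeds $\rho$ because $d/\tau\to\infty$. In both cases $\limsup(\rho-R_K)/\tau^2\le0$. \qed

\subsection{A proof for Theorem \ref{T3}}

All the risks lie in $[0,2]$. By enlarging $C$, we may therefore assume that $\tau$ is below any given absolute constant. Both halves of the proof involve only the multinomial win counts, which gives the last sentence of the theorem.

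\paragraph{Lower bound.}
We first bound the posterior loss under a Beta distribution.

\begin{proposition}\label{P3}
Let $W\sim\mathrm{Beta}(u_1,u_2)$ with $u_1,u_2\ge2$. Put $T=u_1+u_2$, $\mu=u_1/T$ and $\nu=\mu(1-\mu)$. Then
$$\min_t\E|W-t|\ge\frac c{\sqrt T}F(\mu),\qquad F(\mu)=\sqrt\nu-\frac{5}{T\sqrt\nu}.$$
\end{proposition}

\begin{proof}
Let $g$ be the density of $W$, let $t_0$ be its median, and let $J(t)=t(1-t)g(t)$. Since $J'(t)=T(\mu-t)g(t)$,
$$\min_t\E|W-t|=\E\big[(W-\mu)\,\mathrm{sign}(W-t_0)\big]=2J(t_0)/T.$$
When both parameters exceed one, the median of a Beta distribution lies between its mean and its mode $(u_1-1)/(T-2)$ \cite{groeneveld}. Hence $|t_0-\mu|\le1/T$. As $\mu$ and $1-\mu$ are at least $2/T$, also $t_0(1-t_0)\ge\nu/4$. Bounding the binary Kullback--Leibler divergence by the $\chi^2$ divergence,
$$\log\frac{J(\mu)}{J(t_0)}=T\Big(\mu\log\frac\mu{t_0}+(1-\mu)\log\frac{1-\mu}{1-t_0}\Big)\le\frac{T(\mu-t_0)^2}{t_0(1-t_0)}\le\frac4{T\nu}.$$
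Stirling's formula gives $J(\mu)\ge\sqrt{T\nu/(2\pi)}\,e^{-1/(12T\nu)}$. Combine the two bounds and use $e^{-x}\ge1-x$.
\end{proof}

Restrict attention to those $P$ under which the ranking is a fixed function of its winner. Give $p$ the Dirichlet prior with all parameters equal to $a=\frac12\sqrt{n/(m-1)}$. Note that $a\ge1/(2\tau)\ge2$. Let $a'=(m-1)a$ and $T=n+ma$. The prior law of $p_j$ is $\mathrm{Beta}(a,a')$, and its posterior law is $\mathrm{Beta}(a+N_j,\,a'+n-N_j)$.

The function $F$ is concave on $(0,1)$, being an increasing concave function of $\sqrt{\mu(1-\mu)}$. By Proposition \ref{P3} and Jensen's inequality, every estimator has Bayes risk at least
$$\frac{c}{\sqrt T}\sum_j\E F\big(\E[p_j\mid N]\big)\ge\frac{cm}{\sqrt T}\,\E F(p_1).$$
From $\Gamma(x+\frac12)/\Gamma(x)=\sqrt x\,\big(1-\frac1{8x}+O(x^{-2})\big)$ we get
$$\E\sqrt{p_1(1-p_1)}=\frac{\Gamma(a+\frac12)\Gamma(a'+\frac12)}{\Gamma(a)\Gamma(a')\,ma}=\frac{\sqrt{m-1}}{m}\Big(1-\frac{m}{8(m-1)a}+O(\tau^2)\Big).$$
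Further, $\E\frac1{p_1(1-p_1)}=\frac{ma-1}{a-1}+\frac{ma-1}{a'-1}\le4m$, so the negative term of $F(p_1)$ has absolute mean at most $10\sqrt m/n$. Since $\sqrt{n/T}=1-\frac{ma}{2n}+O(\tau^2)$,
$$R_*\ge\rho\Big(1-\frac{ma}{2n}-\frac{m}{8(m-1)a}-C\tau^2\Big).$$
Each of the two middle fractions equals $m/(4\sqrt{n(m-1)})$. Hence $R_*\ge\rho-\frac{m}{\sqrt{2\pi}\,n}-C\tau^3$.

\paragraph{Upper bound.}
Here $\epsilon$, $\delta$ and $\phi$ are as in Section \ref{dep}, so that $\tau=\delta^4$. We assume $\delta\le\frac14$. Direct computation gives
\begin{equation}\label{phi}
|\phi|\le\min(|y|,\delta),\qquad y^2-\phi^2=\frac{y^4}{\delta^2+y^2},\qquad 0\le1-\phi'\le\frac{3\phi^2}{2\delta^2},\qquad|\phi''|\le\frac3\delta.
\end{equation}
Define
$$\xi_j=\hat y_j-y_j,\qquad e_j=\phi(\hat y_j)-\phi(y_j)-\xi_j,\qquad z_j=\kappa\big(\phi(y_j)-\av{\phi(y)}\big).$$
Since $\av\xi=0$ and $\epsilon/m=(1-\epsilon)\kappa\sigma_0/n$,
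$$\tilde p_j-p_j=\frac{1-\epsilon}{n}\big(N_j-np_j-\sigma_0z_j\big)-\frac\epsilon m\big(e_j-\av e\big).$$
Also $2\epsilon=(2\kappa/c)(1-\epsilon)\rho\le3(1-\epsilon)\rho$. With $Q$ as in (\ref{Q}), it follows that
\begin{equation}\label{dec}
\E\TV(p,\tilde p)\le(1-\epsilon)\rho\,\big(\av{Q(y,z)}+3\av{\E|e|}\big).
\end{equation}
By Taylor's theorem and (\ref{phi}), $|e_j|\le\frac32\delta^{-2}\phi(y_j)^2|\xi_j|+\frac32\delta^{-1}\xi_j^2$. As $\E\xi_j^2\le\delta^8(1+y_j)$,
\begin{equation}\label{e}
\av{\E|e|}\le\tfrac32\delta^2\big\langle\phi(y)^2\sqrt{1+y}\,\big\rangle+\tfrac32\delta^7.
\end{equation}

Next we bound $Q(y,z)$ for $|z|\le2\delta$, a range which contains every $z_j$. Let $\omega(y)=y^2/(1+|y|)$. By (\ref{var}),
$$\frac{\sigma(y)}{\sigma_0}\le\ell(y)-\frac{\kappa^2y^2}{2\ell(y)}\le\ell(y)-\frac{\kappa^2}2\omega(y).$$
If $|y|\le\frac12$, then $\sigma(y)^2\ge\sigma_0^2/2$ and $\sigma_0/\sigma(y)\le1+C|y|$. Proposition \ref{P2}(b) then gives
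$$Q(y,z)\le\frac{\sigma(y)}{\sigma_0}+\frac{z^2}2+C\big(z^2|y|+\delta^4|z|+\delta^8\big).$$
Here $z^2|y|\le|z|^3+|y|^3$, and $z^2|y|\le3\delta\omega(y)$ when $2\delta<|y|\le\frac12$. If $|y|>\frac12$, then $\omega(y)\ge\frac16$, and Proposition \ref{P1} gives $Q(y,z)\le\sigma(y)/\sigma_0+C\delta\omega(y)$. Let $\chi(y)=|y|^3$ for $|y|\le2\delta$ and $\chi(y)=\delta\omega(y)$ otherwise. In all cases,
$$Q(y,z)\le\ell(y)-\frac{\kappa^2}2\omega(y)+\frac{z^2}2+C\big(\delta^4|z|+|z|^3+\chi(y)+\delta^8\big).$$
The numbers $z_j/\kappa$ are the values $\phi(y_j)$ minus their mean. Hence $\av{z^2}\le\kappa^2\av{\phi^2}$, and $\av{|z|^k}\le2^k\av{|\phi|^k}$ for $k=1,3$. Averaging over $j$ and using (\ref{e}), we obtain, for an absolute constant $C_1$,
\begin{gather*}
\av{Q(y,z)}+3\av{\E|e|}\le1+C\delta^7+\av{H(y)},\\
H(y)=-\frac{\kappa^2}2\big(\omega-\phi^2\big)+C_1\big(\delta^4|\phi|+|\phi|^3+\delta^2\phi^2\sqrt{1+y}+\chi\big).
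\end{gather*}

It remains to show that $H\le C\delta^6$. If $|y|>2\delta$, then $\omega\ge2\delta^2\ge2\phi^2$ and $1+|y|\le\omega/\delta^2$. Therefore
$$H(y)\le-\frac{\omega}{16}+C_1\big(\delta^5+\delta^3+\delta^2\omega+\delta\omega\big)\le-\frac\omega{16}+4C_1\delta\omega,$$
which is negative for small $\delta$. If $|y|\le2\delta$, then (\ref{phi}) and $\omega\ge y^2-|y|^3$ give $\omega-\phi^2\ge y^4/(5\delta^2)-|y|^3$. Writing $|y|=\delta^2t$,
$$H(y)\le\delta^6\Big(-\frac{t^4}{40}+C(t+t^2+t^3)\Big),$$
and the bracket is bounded above for $t\ge0$. So (\ref{dec}) gives $\E\TV(p,\tilde p)\le(1-\epsilon)\rho\,(1+C\tau^{3/2})$ for every $P$. Finally,
$$(1-\epsilon)\rho=\frac{\rho}{1+m/(2\sqrt{n(m-1)})}=\rho-\frac{m}{\sqrt{2\pi}\,n}+O(\tau^3),$$
which completes the proof. \qed

\section{Conclusions}

When there are many datasets per algorithm, the best worst-case TV risk for win probabilities is $\sqrt{2(m-1)/(\pi n)}$ to first order, and estimators differ in a correction of order $m/n$. The coefficient of this correction is zero if a fixed fraction of the ranks is ignored, $1/\pi$ for the best fixed weights, and $1/\sqrt{2\pi}$ for the best estimator. The estimators of Theorems \ref{T1} and \ref{T3} depend on the win counts alone. In the worst case, then, the benefit of weighting comes from shrinkage towards the uniform vector, and not from the order of the losers.

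Two questions remain. When $n$ is comparable to $m$, the bounds of Theorem \ref{T1} are explicit but do not match. Also, we have not made the constant in Theorem \ref{T3} explicit, so we do not know the benchmark size at which (\ref{tilde}) overtakes the weights (\ref{weights}).

\end{document}
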